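# Efficient estimation of discontinuous population-level summaries in semiparametric repeated measures regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maity, Apanasovich and Carroll obtained a root-$n$ expansion for plug-in estimators of smooth population-level summaries in semiparametric repeated measures models. We show that repeated measurement can replace smoothness of the summary, and we find exactly how many measurements are needed. Let the summary be the mean of a function $\varphi$ of a cluster-level index that involves $q$ of the measurements, and let the nonparametric component have order of flatness $\ell$. If $q\ge \ell+1$, the expansion holds for every bounded measurable $\varphi$, the estimator is efficient, and the bootstrap is consistent. If $q\le\ell$, root-$n$ estimation can be impossible. For a regression function with ordinary turning points, three measurements suffice and two do not. We also determine the threshold for every Hölder class of functions $\varphi$.

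## 1. Introduction

Our subject is the estimation of proportions, quantiles and other nonsmooth population quantities in semiparametric regression with repeated measures. We extend the main theorem of Maity, Apanasovich and Carroll [11] to such quantities and show that the extension is sharp.

For motivation, consider a family study like the Kenya hemoglobin study in [11], with
$$Y_{ij}=X_{ij}^{\mathrm T}\beta_0+\theta_0(Z_{ij})+e_{ij},\qquad j=1,\dots,m. \tag{1.1}$$
Here $Y_{ij}$ is the hemoglobin level of child $j$ in family $i$, and $Z_{ij}$ is the mother's age. The proportion of children with a low observed level is a smooth summary, because averaging over the error smooths the indicator. No such smoothing occurs for the proportion of families with a low *expected* level,
$$\mathrm{pr}\Big[m^{-1}\sum_{j=1}^m\{X_j^{\mathrm T}\beta_0+\theta_0(Z_j)\}\le c\Big]. \tag{1.2}$$

The general framework is that of [11]. There are $n$ independent and identically distributed clusters, with covariates $\widetilde X$ and $\widetilde Z=(Z_1,\dots,Z_m)\in[0,1]^m$. The response $\widetilde Y$ is missing at random, and $\delta=1$ when it is observed. The conditional loglikelihood is $\mathcal L(\widetilde Y,\widetilde X,t,\mathcal B)$, evaluated at $t=\{\theta_0(Z_1),\dots,\theta_0(Z_m)\}$ and $\mathcal B=\mathcal B_0\in\mathbb R^d$. The target is $\kappa_0=E\mathcal F(\widetilde X,\widetilde Z,t,\mathcal B)$, evaluated at the same point.

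For smooth $\mathcal F$, Theorem 2.1 of [11] states that an undersmoothed kernel plug-in estimator satisfies
$$n^{1/2}(\widehat\kappa-\kappa_0)=n^{-1/2}\sum_{i=1}^n\{\mathcal F_i-\kappa_0+\mathcal M_2^{\mathrm T}\mathcal M_1^{-1}\delta_i\epsilon_i+\delta_iD_i\}+o_p(1). \tag{1.3}$$
The last two terms are combinations of scores, with coefficients computed from the derivatives of $\mathcal F$. We consider
$$\mathcal F=\mathcal A(\widetilde X,\widetilde Z,t,\mathcal B)\,\varphi\{g(\widetilde X,t,\mathcal B)\}, \tag{1.4}$$
where the weight $\mathcal A$ and the scalar index $g$ are smooth but $\varphi$ need not be. This includes (1.2), and every smooth summary on taking $\varphi=1$.

Define the *order of flatness* $\ell$ of $\theta_0$ as the least integer such that $\theta_0',\dots,\theta_0^{(\ell)}$ have no common zero in $[0,1]$. Functions with $\ell\le2$ form an open dense subset of $C^2[0,1]$. Given $Z_1$, each further measurement that enters $g$ smooths the law of $g$ by $1/\ell$ of a derivative, and (1.3) requires one derivative in all. We prove that this count is exact, including the boundary cases.

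Earlier work falls into three groups. Smooth summaries are treated in [12] for $m=1$, and the model components are estimated in [9] by kernels and in [3] by splines. The recent general theories of van der Laan et al. [18] and Chernozhukov and Shi [5] also concern smooth functionals.

Among results for nonsmooth problems, Chen, Linton and Van Keilegom [2] allow a discontinuous criterion, but assume that its expectation is differentiable with a quadratic remainder. Here differentiability is the main issue, and the remainder need not be quadratic. Summaries with a kink can be regular [6, 10]. Indicators of a single regression value lead to integrals over level sets [4], which have slower rates when the regression is nonparametric [1].

Finally, the idea that convolution can restore the root-$n$ rate comes from density estimation for a known function of several independent observations [7, 8]. Schick and Wefelmeyer [14] found that it fails by a logarithm for a sum of two squares. In our problem the function is unknown and the measurements may be dependent. To our knowledge, neither the result for arbitrary measurable $\varphi$ nor the threshold has been obtained before. Our tools are classical: van der Corput's argument and Littlewood–Paley decomposition [17], Riesz representers for sieve estimators [16], and sample splitting [13].

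Section 2 gives the estimator, its limit theory and the converse. Section 3 applies the results, Section 4 discusses their scope, and the Appendix contains the proofs.

## 2. Semiparametric models with nonsmooth summaries

### 2.1. Model component estimation

Write $\eta=(\theta,\mathcal B)$, and let $\mathcal H=L_2[0,1]\times\mathbb R^d$ have norm $\|\cdot\|$. For $\Delta=(h,b)\in\mathcal H$, put $\|\Delta\|_\infty=\|h\|_\infty+|b|$ and
$$S(\Delta)=\delta\Big\{\sum_{j=1}^m h(Z_j)\mathcal L_{j\theta}+b^{\mathrm T}\mathcal L_{\mathcal B}\Big\},\qquad \langle\Delta,\Delta'\rangle=E\{S(\Delta)S(\Delta')\}.$$
Here $\mathcal L_{j\theta}$ and $\mathcal L_{\mathcal B}$ are the derivatives with respect to $t_j$ and $\mathcal B$ at the truth $\eta_0$.

Let $\mathcal T$ be a bounded open interval containing the range of $\theta_0$. All conditions refer to $t\in\mathcal T^m$ and to $\mathcal B$ in a ball around $\mathcal B_0$. The letters $c_0$ and $C$ denote positive constants.

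**(C1)** Each $Z_j$ has a bounded density, and $\theta_0$ is in the Hölder class $C^s[0,1]$. The loglikelihood has three continuous derivatives in $(t,\mathcal B)$. They are dominated by a variable $H$ whose conditional moments of each order, given $(\widetilde X,\widetilde Z)$, are bounded. The conditional score and information identities hold at $\eta_0$. For bounded $\Delta$, the submodel $\eta_0+\tau\Delta$ is differentiable in quadratic mean with score $S(\Delta)$.

**(C2)** $\langle\Delta,\Delta\rangle\ge c_0\|\Delta\|^2$ for all $\Delta\in\mathcal H$.

Condition (C2) expresses the invertibility of the information, which (1.3) presupposes. No smoothness of the missingness probability is assumed.

Let $\mathcal H_k\subset\mathcal H$ consist of the pairs whose first entry is a spline of fixed degree at least $s$ with $k$ equally spaced knots. Let $\Pi_k$ be the $\langle\cdot,\cdot\rangle$-projection onto $\mathcal H_k$. Take $n$ even, and split the clusters into two halves with empirical means $\mathbb P_1$ and $\mathbb P_2$. By the bootstrap we mean resampling clusters with replacement within each half.

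**Lemma 2.1.** *Assume (C1) and (C2), and let $k\asymp n^\gamma$ with $1/(2s)<\gamma<1/3$. Let $\mathbb P$ be $\mathbb P_1$, $\mathbb P_2$ or a bootstrap version of either. With probability tending to one, $\mathbb P(\delta\mathcal L)$ has a unique local maximizer $\widehat\eta$ over $\mathcal H_k$ in a fixed supremum-norm neighborhood of $\eta_0$. Uniformly over $\|\Delta\|\le1$,*
$$\langle\Delta,\widehat\eta-\eta_0\rangle=\mathbb PS(\Pi_k\Delta)+o_p(n^{-1/2}). \tag{2.1}$$
*For every $r\ge2$ and every integer $0\le i<s$,*
$$|\widehat{\mathcal B}-\mathcal B_0|+k^{-i}\|(\widehat\theta-\theta_0)^{(i)}\|_\infty=O_p(k^{1/2+1/r}n^{-1/2}). \tag{2.2}$$

As usual in likelihood theory, the estimator is this consistent root. It is the global maximizer when $\mathcal L$ is concave.

### 2.2. Estimation of general population-level summaries

Write $\mathcal F(\eta)$ for the summary evaluated at $\eta$, and put $\kappa(\eta)=E\mathcal F(\eta)$. If $\widehat\eta_1,\widehat\eta_2$ are the fits from the two halves, our estimator is
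$$\widehat\kappa=\tfrac12\{\mathbb P_1\mathcal F(\widehat\eta_2)+\mathbb P_2\mathcal F(\widehat\eta_1)\}.$$
The same two fits serve all summaries, and $\varphi$ is not smoothed. For summaries of the form (1.4), we use two more conditions.

**(C3)** The functions $\mathcal A$ and $g$ have bounded derivatives in $(t,\mathcal B)$ of each order, including order zero. For some $q\ge1$, the derivatives $g_j=\partial g/\partial t_j$ satisfy $|g_j|\ge c_0$ for $j\le q$. Given the components of $\widetilde X$ that enter $\mathcal F$, the vector $\widetilde Z$ has a bounded density $f$. This density, $\mathcal A$ and the $(t,\mathcal B)$-derivatives of $\mathcal A$ have bounded continuous mixed derivatives of order at most one in each of $z_1,\dots,z_q$.

**(C4)** The order of flatness $\ell$ is finite, and $s>s_\ell=\max(3,\ell+1/2)$.

Let $\Lambda^0$ denote the bounded Borel functions. For $0<\alpha\le1$, let $\Lambda^\alpha$ denote the bounded functions that are Hölder continuous with exponent $\alpha$. The threshold condition is
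$$\alpha+\frac{q-1}{\ell}>1,\qquad\text{or}\qquad \alpha+\frac{q-1}{\ell}=1\ \text{ with }\ \alpha\in\{0,1\}. \tag{2.3}$$
For $\alpha=0$ it reads $q\ge\ell+1$.

**Lemma 2.2.** *Assume (C3), (C4) and (2.3), and let $\varphi\in\Lambda^\alpha$. There are a bounded linear functional $\dot\kappa$ on $\mathcal H$ and a neighborhood $\mathcal N$ of $\eta_0$ in $C^{\max(\ell,2)}\times\mathbb R^d$ with the following properties.*

*(i) Let $\eta_0+\Delta\in\mathcal N$, where $\Delta=(h,b)$, $\|\Delta\|_\infty\le\varepsilon$ and $\|h'\|_\infty\le k\varepsilon$ for some $k\ge1$. If $\zeta=k^{1/\ell}\varepsilon\le1/2$, then*
$$|\kappa(\eta_0+\Delta)-\kappa_0-\dot\kappa(\Delta)|\le C\zeta^{1+1/\ell}\log(1/\zeta).$$

*(ii) $E\{\mathcal F(\eta)-\mathcal F(\eta_0)\}^2\to0$ as $\|\eta-\eta_0\|_\infty\to0$ within $\mathcal N$.*

*(iii) If $\alpha=0$ and $|\varphi|\le1$, then $\|\dot\kappa\|\le C\|\varphi\|_2^{1/(2\ell)}$.*

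*The constants depend on $\varphi$ only through its norm in $\Lambda^\alpha$.*

For smooth $\mathcal F$, let $\dot\kappa$ be the ordinary derivative of $\kappa$ at $\eta_0$. In either case, (C2) gives a unique $\Delta^*\in\mathcal H$ with $\dot\kappa(\Delta)=\langle\Delta^*,\Delta\rangle$ for all $\Delta$. Put
$$\psi=\mathcal F(\eta_0)-\kappa_0+S(\Delta^*).$$

**Theorem 2.1.** *Assume (C1) and (C2), and let $k\asymp n^\gamma$. Suppose that either*

*(a) $\mathcal F$ and its first two derivatives in $(t,\mathcal B)$ are bounded, and $1/(2s)<\gamma<1/3$; or*

*(b) (C3), (C4) and (2.3) hold, $\varphi\in\Lambda^\alpha$, and $1/(2s)<\gamma<1/(2s_\ell)$.*

*Then*
$$n^{1/2}(\widehat\kappa-\kappa_0)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)\ \to\ \mathrm{Normal}(0,\mathcal V), \tag{2.4}$$
*where $\mathcal V=\mathrm{var}\{\mathcal F(\eta_0)\}+\langle\Delta^*,\Delta^*\rangle<\infty$. The estimator is regular and semiparametrically efficient. If $\widehat\kappa^*$ is its bootstrap version, the conditional law of $n^{1/2}(\widehat\kappa^*-\widehat\kappa)$ converges weakly in probability to the same limit.*

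**Corollary 2.1.** *In case (b), let $q\ge\ell+1$ and $\mathcal A=1$. Let $F$ be the distribution function of the index $g$, and let $\widehat F$ be its estimator. Then $n^{1/2}(\widehat F-F)$ converges weakly, in the supremum norm, to a centered Gaussian process with continuous paths. The quantiles of $\widehat F$ are root-$n$ asymptotically normal wherever $F$ has a positive derivative.*

**Remark 2.1.** Expansion (2.4) extends (1.3). Write $\dot\kappa(h,b)=\int\Gamma h+\mu^{\mathrm T}b$, and let $f_j$ be the density of $Z_j$. For smooth $\mathcal F$,
$$\Gamma(z)=\sum_jf_j(z)E(\mathcal F_{j\theta}\mid Z_j=z),\qquad \mu=E\mathcal F_{\mathcal B}.$$
Solving for the two blocks of $\Delta^*$ in turn gives $S(\Delta^*)=\mathcal M_2^{\mathrm T}\mathcal M_1^{-1}\delta\epsilon+\delta D$ in the notation of [11]. Case (a) is thus the spline counterpart of their theorem. With $s=2$ and bandwidth $1/k$, the bound $\gamma>1/4$ corresponds to their undersmoothing condition. Case (b) is the new result: a square-integrable $\Gamma$ still exists when $\mathcal F$ is discontinuous.

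**Remark 2.2.** Bootstrap validity was conjectured in [11] for smooth summaries and the kernel estimator. Theorem 2.1 proves it for the spline estimator, whether or not the summary is smooth. Confidence intervals therefore require neither an estimate of $\Gamma$ nor the solution of an integral equation.

### 2.3. Necessity of the threshold

Condition (2.3) cannot be weakened for any $\theta_0$ satisfying (C4), even with an additive index and independent measurements.

**Theorem 2.2.** *Assume (C1), (C2) and (C4). Let $Z_1,\dots,Z_m$ be independent and uniform, let $\mathcal A=1$, and let $g=t_1+\dots+t_q$. Suppose that $0\le\alpha\le1$ and (2.3) fails. Then there is a $\varphi\in\Lambda^\alpha$ such that*
$$\lim_{n\to\infty}\ \sup_{\theta\in\mathcal U}\ \mathrm{pr}_\theta\{n^{1/2}|T_n-\kappa(\theta,\mathcal B_0)|>M\}=1 \tag{2.5}$$
*for every estimator sequence $T_n$, every $M$ and every $C^s$-neighborhood $\mathcal U$ of $\theta_0$. This holds even if all components of the model other than $\theta$ are known.*

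*If $2(q-1)\le\ell$, then (2.5) holds for $\varphi=1_{(-\infty,c]}$ at every $c$ in a nonempty open interval.*

In this setting, every summary with $\varphi\in\Lambda^\alpha$ is root-$n$ estimable if and only if (2.3) holds.

## 3. Application

### 3.1. Motivating example

Consider (1.1) with Gaussian errors and bounded covariates. Suppose that (C1) and (C2) hold and that the density of $\widetilde Z$ given $\widetilde X$ is smooth. The index in (1.2) has $g_j=1/m$, so $q=m$.

Suppose that $\theta_0\in C^4$, and take $k\asymp n^{1/7}$. Then (1.2) is estimated efficiently when $m\ge2$ if $\theta_0'$ has no zero, and when $m\ge3$ if its zeros are simple. The interval $(-\infty,c]$ may be replaced by any Borel set. The same conclusions hold in a logistic model for the distribution of the average risk within a family.

### 3.2. An explicit calculation

Let $Y_j=\theta_0(Z_j)+e_j$, with independent uniform $Z_j$, independent $\mathrm{Normal}(0,\sigma^2)$ errors and no missing data. Take $\theta_0(z)=(2z-1)^2$, so that $\ell=2$. The target is $\kappa_0=\mathrm{pr}\{\sum_j\theta_0(Z_j)\le c\}$, with $0<c<1$.

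For $m=3$, the density of $\theta_0(Z_2)+\theta_0(Z_3)$ equals $\pi/4$ on $(0,1)$. Hence $\Gamma(z)=-(3\pi/4)1\{\theta_0(z)<c\}$, and
$$\kappa_0=\frac{\pi}{6}c^{3/2},\qquad \mathcal V=\kappa_0(1-\kappa_0)+\frac{3\pi^2}{16}\sigma^2c^{1/2}.$$
At $c=0$, subtracting $\tau>0$ from $\theta_0$ changes the target by $(\pi/6)(3\tau)^{3/2}$. The exponent $1+1/\ell$ in Lemma 2.2 is therefore attained.

For $m=2$, the corresponding density is $1/(2\sqrt y)$, which is not square integrable. The proof of Theorem 2.2 gives (2.5) for every $c\in(0,1)$.

## 4. Discussion

We have shown that the expansion of [11] extends to arbitrary bounded measurable functions of a cluster-level index once the index involves $\ell+1$ measurements, and that $\ell$ measurements do not suffice.

In case (b) we assume a smooth conditional design density and, when $\ell\le2$, slightly more than three derivatives of $\theta_0$. We do not claim that these requirements are minimal. The converse concerns the whole class $\Lambda^\alpha$. A particular $\varphi$, or a continuous covariate in the index, may permit root-$n$ estimation with fewer measurements. The sharp thresholds for vector-valued indices and multivariate $Z_j$ are left open.

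## Appendix A: Technical arguments

### A.1. Proof of Lemma 2.1

The mean $\mathbb P$ has weights that are all one or are multinomial counts. In both cases the weights are independent of the data, sum to $n/2$ and have bounded moments of each order.

We use the following standard spline facts [15]. There is an $\eta_k=(\theta_k,\mathcal B_0)\in\mathcal H_k$ with $\|(\theta_k-\theta_0)^{(i)}\|_\infty\le Ck^{i-s}$ for $i<s$. Every spline $h$ satisfies $\|h\|_\infty\le Ck^{1/2}\|h\|_2$ and $\|h^{(i)}\|_\infty\le Ck^i\|h\|_\infty$. Its supremum norm is at most $C$ times its maximum absolute value on a fixed grid of $O(k)$ points.

For $\Delta\in\mathcal H_k$ and $r\ge2$, it follows that $E|S(\Delta)|^r\le C_rk^{(r-2)/2}\|\Delta\|^r$. Since $k\le n$, Rosenthal's inequality, applied given the weights, yields
$$\{E|\mathbb PS(\Delta)|^r\}^{1/r}\le C_rn^{-1/2}\|\Delta\|. \tag{A.1}$$

Write $\Delta(\widetilde Z)=\{h(Z_1),\dots,h(Z_m),b\}$. An orthonormal basis $(e_l)$ of $\mathcal H_k$ satisfies $\sum_l|e_l(\widetilde Z)|^2\le Ck$. Let $M$ be a random matrix with $E|M|^2\le C$. Bounding the Frobenius norm in this basis gives
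$$|(\mathbb P-E)\{\Delta(\widetilde Z)^{\mathrm T}M\Delta'(\widetilde Z)\}|\le O_p(kn^{-1/2})\|\Delta\|\|\Delta'\|$$
uniformly on $\mathcal H_k$. Apply this to the Hessian of $\delta\mathcal L$ at $\eta_0$ and to $H$ times the identity. With $L=\mathbb P(\delta\mathcal L)$, we obtain, uniformly and with probability tending to one,
$$|D^2L(\eta)[\Delta,\Delta']+\langle\Delta,\Delta'\rangle|\le\{O_p(kn^{-1/2})+C\|\eta-\eta_0\|_\infty\}\|\Delta\|\|\Delta'\|,$$
$$|DL(\eta_k)[\Delta]-\mathbb PS(\Delta)|\le O_p(k^{-s})\|\Delta\|.$$

By (C2), $L$ is strongly concave on the part of $\mathcal H_k$ in a small fixed supremum-norm ball around $\eta_0$. By (A.1) with $r=2$, its gradient at $\eta_k$ has norm $O_p\{(k/n)^{1/2}\}$. Its maximizer on the closed ball is therefore within $O_p\{(k/n)^{1/2}\}$ of $\eta_k$ in $\|\cdot\|$, and within $O_p(kn^{-1/2})$ in $\|\cdot\|_\infty$. The maximizer is thus interior.

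The first-order condition now gives, uniformly on $\mathcal H_k$,
$$\langle\Delta,\widehat\eta-\eta_k\rangle=\mathbb PS(\Delta)+O_p(k^{-s}+k^{3/2}/n)\|\Delta\|. \tag{A.2}$$
Both error rates are $o(n^{-1/2})$, which proves (2.1).

On $\mathcal H_k$, evaluation of $h$ at a point has a representer of norm at most $Ck^{1/2}$, and each coordinate of $b$ has a bounded representer. Apply (A.2) and (A.1) to these representers and take the maximum over the grid. This proves (2.2) for $i=0$. The spline inequalities give the other values of $i$. ∎

### A.2. Proof of Lemma 2.2

Since $g$ is bounded, we may multiply $\varphi$ by a smooth cutoff and assume that it is supported in a fixed compact interval.

**Step 1: sublevel sets.** Choose a small convex neighborhood $\mathcal N$. By compactness, $[0,1]$ splits into finitely many intervals, each having an $i\le\ell$ such that $|\theta^{(i)}|\ge c_0$ on it for all $\theta$ in $\mathcal N$.

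On an interval with $i=1$, the function $1/\theta'$ has a bounded derivative. On an interval with $i\ge2$, Rolle's theorem shows that $\theta'$ has a bounded number of monotone pieces. On such an interval, $\{|\theta'|<\lambda\}$ has measure at most $C\lambda^{1/(i-1)}$. Indeed, a set of measure $v$ contains $i$ points with spacings at least $v/(2i)$, and the divided difference of $\theta'$ at these points gives $c_0\le C\lambda v^{-(i-1)}$.

Let $\|\cdot\|_{BV}$ denote total variation after extension by zero. We conclude that $\theta$ has at most $C$ monotone pieces. For $\lambda\le c_0$, the set $N_\lambda=\{|\theta'|<\lambda\}$ consists of at most $C$ intervals, and
$$|N_\lambda|\le C\lambda^{1/(\ell-1)},\qquad \|1_{N_\lambda^c}/\theta'\|_{BV}\le C/\lambda. \tag{A.3}$$
When $\ell=1$, the set $N_\lambda$ is empty.

Let $G$ be a Borel set with $0<|G|\le1$, and fix all covariates except $z_1$. The set of $z_1$ for which $g\in G$ has measure at most $|N_\lambda|+C|G|/\lambda$. Taking $\lambda=c_0|G|^{1-1/\ell}$ gives
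$$\mathrm{pr}\{g(\eta)\in G\}\le C|G|^{1/\ell},\qquad \eta\in\mathcal N. \tag{A.4}$$
By Lusin's theorem, $\varphi$ agrees with a bounded continuous function outside a set of arbitrarily small measure. Together with (A.4), this proves (ii).

For $K\ge1$ and a function $u$ on $[0,1]$, define
$$\omega_K(u)=\inf\{\|u^0\|_1+K^{-1}\|u^1\|_{BV}:\ u=u^0+\theta'u^1\}.$$
If $\|u\|_\infty\le\varepsilon$ and $\|u\|_{BV}\le Ck\varepsilon$, then
$$\omega_K(u)\le C\varepsilon(k/K)^{1/\ell}. \tag{A.5}$$
For $K\le k$, take $u^0=u$. For $K>k$, use (A.3) with $\lambda=c_0(k/K)^{1-1/\ell}$, $u^0=u1_{N_\lambda}$ and $u^1=u1_{N_\lambda^c}/\theta'$. These decompositions are supported within the support of $u$.

**Step 2: integration by parts.** Take a Littlewood–Paley decomposition $\varphi=\sum_K\varphi_K$ over $K=1,2,4,\dots$. Its partial sums are convolutions of $\varphi$ with dilates of a Schwartz function. They converge boundedly and almost everywhere.

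For $K\ge2$, the Fourier transform of $\varphi_K$ is supported in $K/2\le|\xi|\le2K$. Its derivatives and antiderivatives $\varphi_K^{(i)}$, $i\in\mathbb Z$, equal $K^i$ times the convolution of $\varphi$ with $K\chi_i(K\,\cdot)$, where $\chi_i$ is a Schwartz function of integral zero. Consequently
$$\|\varphi_K^{(i)}\|_\infty\le C_iK^{i-\alpha},\qquad \|\varphi_K^{(i)}\|_2\le C_iK^i\|\varphi_K\|_2,\qquad \sum_K\|\varphi_K\|_2^2\le C\|\varphi\|_2^2.$$

Let $I\subset\{1,\dots,q\}$, and hold fixed all variables other than $z_j$ and $t_j=\theta(z_j)$ for $j\in I$. Call $a(z,t)$ an *amplitude* if it has bounded derivatives of each order in $t$, jointly with derivatives of order at most one in each $z_j$, $j\in I$. For $i=0,1,2$, we claim that
$$\Big|\int\varphi_K^{(i)}(g)\,a\prod_{j\in I}u_j(z_j)\,dz_I\Big|\le CK^{i-\alpha}\prod_{j\in I}\omega_K(u_j). \tag{A.6}$$
For $K=1$ this is immediate. For $K\ge2$, decompose each $u_j$ and expand the product. In every coordinate carrying a factor $\theta'u_j^1$, use
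$$\int\varphi_K^{(i)}(g)\,a\,\theta'u_j^1\,dz_j=-\int\varphi_K^{(i-1)}(g)\,d(u_j^1a/g_j).$$
The boundary terms appear as atoms of $du_j^1$, and each $z_j$ is differentiated at most once.

If $r$ coordinates are treated in this way, the result is a bounded number of integrals of $\varphi_K^{(i-r)}(g)$ times a bounded function. Each is taken against a product measure whose factors are $u_j^0dz_j$, $u_j^1dz_j$ or $du_j^1$. This proves (A.6).

The same representation gives an $L_2$ bound. Suppose $1\notin I$, and regard $t_1$ as a free variable. Since $|g_1|\ge c_0$, Minkowski's inequality gives
$$\Big\|\int\varphi_K^{(i)}(g)\,a\prod_{j\in I}u_j\,dz_I\Big\|_{L_2(dt_1)}\le CK^i\|\varphi_K\|_2\prod_{j\in I}\omega_K(u_j). \tag{A.7}$$

**Step 3: the remainder.** Let $\kappa_K(\tau)=E\{\mathcal A\varphi_K(g)\}$, evaluated at $\eta_0+\tau\Delta$ for $0\le\tau\le1$. By (A.4), $\kappa(\eta_0+\tau\Delta)=\sum_K\kappa_K(\tau)$.

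For $i=1,2$, the $i$th derivative of $\kappa_K$ is a finite sum of terms. Each contains $\varphi_K^{(i')}(g)$ with $i'\le i$, an amplitude, and $i$ factors chosen from the $h(z_j)$ and the coordinates of $b$. Apply (A.6) with $I=\{1,\dots,q\}$, and apply (A.5) to $1$, $h$ and $h^2$. Since (2.3) implies $\alpha+q/\ell\ge1+1/\ell$,
$$|\kappa_K^{(i)}(\tau)|\le CK^{i-1-1/\ell}\zeta^i,\qquad i=1,2.$$
Thus $\dot\kappa(\Delta)=\sum_K\kappa_K'(0)$ converges, and it defines a linear functional for $h\in C^1$. The remainder in (i) is at most
$$C\sum_KK^{-1-1/\ell}\min(K\zeta,K^2\zeta^2)\le C\zeta^{1+1/\ell}\log(1/\zeta).$$

**Step 4: boundedness of the derivative.** It remains to bound the partial sums of $\sum_K\kappa_K'(0)$ by $C\|\Delta\|$. The functional $\dot\kappa$ then extends to $\mathcal H$. We use (A.6) with all $u_j=1$, so that each coordinate in $I$ contributes $K^{-1/\ell}$.

Terms containing $b$, or $h(Z_j)$ with $j>q$, are at most $CK^{-1/\ell}\|\Delta\|$. For terms containing $h(Z_j)$ with $j\le q$, take $I=\{1,\dots,q\}\setminus\{j\}$. Those in which $\mathcal A$ is differentiated are at most $CK^{-1}\|\Delta\|$. The remaining terms are
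$$E\{\mathcal A\,g_j\,\varphi_K'(g)\,h(Z_j)\},\qquad j\le q, \tag{A.8}$$
and these are at most $CK^{1-\alpha-(q-1)/\ell}\|h\|_2$.

This is summable when the inequality in (2.3) is strict. If $\alpha=1$ and $q=1$, the partial sums of $\sum_K\varphi_K'$ are uniformly bounded, which also suffices.

Only the case $\alpha=0$, $q=\ell+1$ and assertion (iii) remain. For (iii), we may lower $q$ to $\ell+1$, since (C3) remains true. Assume $|\varphi|\le1$. Then
$$\|\varphi_K^{(i)}\|_\infty\le CK^i\min(1,K^{1/2}\|\varphi\|_2)\le CK^{i+1/(2\ell)}\|\varphi\|_2^{1/\ell}.$$
All terms other than (A.8) therefore sum to at most $C\|\varphi\|_2^{1/\ell}\|\Delta\|$.

**Step 5: the boundary case.** Consider (A.8) with $j=1$, and fix $\widetilde x$ and $z_{q+1},\dots,z_m$. Write the amplitude as its value at $z_1=0$ plus the integral of its $z_1$-derivative. By Minkowski's inequality, it suffices to treat amplitudes $a$ that do not depend on $z_1$. After a smooth cutoff, we may also assume that $a$ has compact support in $t_1\in\mathcal T$.

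Put
$$W_K(t_1)=\int\varphi_K'(g)\,a\,dz_2\cdots dz_q,\qquad W=\sum_{K\le K_0}W_K.$$
By the Cauchy–Schwarz inequality, it is enough to prove, uniformly in $K_0$, that
$$\int_0^1W\{\theta_0(z)\}^2dz\le C\|\varphi\|_2^{1/\ell}. \tag{A.9}$$

We first prove a global bound. Put $c_K=\|\varphi_K\|_2$. There are $\ell$ integrated coordinates, so (A.7) gives $\|W_K\|_2\le Cc_K$ and $\|W_K'\|_2\le CKc_K$. The identity
$$\varphi_K'(g)a=\partial_{t_1}\{\varphi_K(g)a/g_1\}-\varphi_K(g)\,\partial_{t_1}(a/g_1)$$
shows that $W_K=R_K'+R_K^*$, where $\|R_K\|_2+\|R_K^*\|_2\le Cc_K/K$. Integration by parts gives
$$\Big|\int W_KW_L\Big|\le C(K/L)c_Kc_L,\qquad K\le L.$$
Summing over dyadic $K$ and $L$,
$$\|W\|_2\le C\|\varphi\|_2. \tag{A.10}$$
This bound holds for any finite set of frequencies. It remains true if factors $u_j(z_j)$ with bounded $BV$ norms are inserted in $W_K$. When $\ell=1$, it proves (A.9).

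Now let $\ell\ge2$. We claim that, for every interval $J$ of length $\rho\le1$,
$$\int_JW^2\le C\rho\log^2(2/\rho). \tag{A.11}$$
By (A.6), $|W_K|\le C$. The frequencies $K\le1/\rho$ thus contribute at most $C\log(2/\rho)$ pointwise.

For $K>1/\rho$, put $N=N_\lambda$ with $\lambda=c_0\rho^{1-1/\ell}$, and insert $1=1_N+1_{N^c}$ in each of $z_2,\dots,z_q$. By (A.3) and (A.5),
$$\omega_K(1_N)\le CK^{-1/\ell},\qquad \omega_K(1_{N^c})\le CK^{-1/\ell}(K\rho)^{-(1-1/\ell)}.$$
The terms having at least one factor $1_{N^c}$ therefore sum to $O(1)$ pointwise.

In the remaining term, every $z_j$ lies in $N$. By (A.3), $\theta_0(N)$ is covered by $C$ intervals of length $\rho$. Hence, for $t_1\in J$, the index $g$ stays in a union $G$ of $C$ closed intervals of length $\rho$.

Split $\varphi=\varphi^{\rm in}+\varphi^{\rm out}$, where $\varphi^{\rm in}$ is the restriction of $\varphi$ to the $\rho$-neighborhood of $G$. The decay of the kernels $\chi_i$ gives
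$$|(\varphi^{\rm out})_K^{(i)}|\le CK^i(K\rho)^{-1}\quad\text{on }G.$$
For this term, the proof of (A.6) uses only values on $G$. Thus $\varphi^{\rm out}$ contributes $O(1)$ pointwise after summation. By (A.10), the contribution of $\varphi^{\rm in}$ has squared $L_2$ norm at most $C\|\varphi^{\rm in}\|_2^2\le C\rho$. This proves (A.11).

Finally, partition $[0,1]$, up to a null set, into $N_{c_0}^c$ and the shells $N_\lambda\setminus N_{\lambda/2}$, where $\lambda=c_02^{-r}$ and $r\ge0$. The first set contributes at most $C\|\varphi\|_2^2$ to (A.9).

For a shell, define $\rho$ by $\lambda=c_0\rho^{1-1/\ell}$. Its image under $\theta_0$ is covered by $C$ intervals of length $\rho$. On the shell, $\theta_0$ has bounded multiplicity and $|\theta_0'|\ge\lambda/2$. By (A.10) and (A.11), the shell contributes at most
$$C\rho^{1/\ell-1}\min\{\rho\log^2(2/\rho),\|\varphi\|_2^2\}\le C\rho^{1/(2\ell)}\log^2(2/\rho)\,\|\varphi\|_2^{1/\ell}.$$
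The values of $\rho$ decrease geometrically, so summation proves (A.9) and completes the lemma. ∎

### A.3. Proof of Theorem 2.1

We first show that either fit satisfies
$$\kappa(\widehat\eta)-\kappa_0=\dot\kappa(\widehat\eta-\eta_0)+o_p(n^{-1/2}). \tag{A.12}$$
In case (a), this follows from Taylor's theorem and (2.2).

In case (b), the inequality $\gamma<1/(2s_\ell)$ implies
$$\gamma\{\max(\ell,2)+1/2\}<\tfrac12,\qquad \gamma<\frac{\ell}{(\ell+1)(\ell+2)}.$$
Take $r$ large in (2.2). The first inequality shows that $\widehat\eta\in\mathcal N$ with probability tending to one. Lemma 2.2(i) then applies with $\zeta=O_p(k^{1/2+1/\ell+1/r}n^{-1/2})$. The second inequality makes the remainder $o_p(n^{-1/2})$.

Now decompose
$$\mathbb P_1\mathcal F(\widehat\eta_2)-\kappa_0=(\mathbb P_1-E)\mathcal F(\eta_0)+(\mathbb P_1-E)\{\mathcal F(\widehat\eta_2)-\mathcal F(\eta_0)\}+\kappa(\widehat\eta_2)-\kappa_0,$$
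where $E$ holds $\widehat\eta_2$ fixed. The second term is $o_p(n^{-1/2})$ by Chebyshev's inequality given the second half. Here we use Lemma 2.2(ii) in case (b) and continuity in case (a).

By (A.12) and (2.1),
$$\kappa(\widehat\eta_2)-\kappa_0=\mathbb P_2S(\Pi_k\Delta^*)+o_p(n^{-1/2}).$$
Since $\Pi_k\Delta^*\to\Delta^*$ in $\mathcal H$, Chebyshev's inequality lets us replace $\Pi_k\Delta^*$ by $\Delta^*$. Averaging with the same identity for the other half gives the expansion in (2.4). The score has conditional mean zero given the covariates, so $E\psi^2=\mathcal V$.

Every step remains valid with the bootstrap weights $w_i$, because the two halves are resampled independently. Subtracting the two expansions gives
$$n^{1/2}(\widehat\kappa^*-\widehat\kappa)=n^{-1/2}\sum_i(w_i-1)\psi_i+o_p(1)$$
under the joint law. Bootstrap consistency for a sample mean [19, Theorem 23.4], applied in each half, proves the bootstrap assertion.

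For efficiency, take $\eta_0+\tau\Delta$ with $h$ smooth. Tilt the covariate law by $1+\tau v$, where $v$ is bounded, centered and smooth in $\widetilde z$. The score is $v+S(\Delta)$. By Lemma 2.2(i) and (ii), or by smoothness in case (a), the derivative of the target is
$$E(v\mathcal F)+\dot\kappa(\Delta)=E[\psi\{v+S(\Delta)\}].$$
Scores for the missingness probability are orthogonal to $\psi$ and do not change the target. Since $\psi$ lies in the closed span of the displayed scores, it is the efficient influence function. Asymptotic linearity with this influence function implies regularity and efficiency [19, Lemma 25.23]. ∎

### A.4. Proof of Corollary 2.1

Take $\varphi=1_{(-\infty,c]}$, with $c$ in a compact interval containing the range of $g$. Write $\Delta_c^*$ for its representer. By Lemma 2.2, the errors in (A.12) and (2.1) are uniform in $c$.

Given the second half, the functions
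$$1\{g(\widehat\eta_2)\le c\}-1\{g(\eta_0)\le c\}$$
have uniformly polynomial bracketing numbers. By (A.4), their $L_2$ norms tend to zero uniformly in $c$. The bracketing maximal inequality [19, Lemma 19.36] makes their centered empirical mean $o_p(n^{-1/2})$, uniformly in $c$.

Lemma 2.2(iii) and linearity in $\varphi$ give $\|\Delta_c^*-\Delta_{c'}^*\|\le C|c-c'|^{1/(4\ell)}$. By (A.1), the increments of $n^{1/2}\mathbb P_2S(\Pi_k\Delta_c^*)$ obey the same bound in every $L_r$. Kolmogorov's criterion, with $r>4\ell$, shows that these processes are tight in the space of continuous functions.

The remaining term is the empirical process of $g(\eta_0)$, whose distribution is continuous. Finite-dimensional convergence follows from (2.4), which proves weak convergence. The assertion about quantiles follows from the delta method [19, Lemma 21.3]. ∎

### A.5. Proof of Theorem 2.2

Let $\nu$ be the law of $\theta_0(Z_1)$. Let $U$ be an open interval on whose closure $\theta_0'\ne0$, and put $J=\theta_0(U)$. For $h\in C_c^\infty(U)$, define $u=(h/|\theta_0'|)\circ\theta_0^{-1}$ on $J$.

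A change of variables shows that the law of $(\theta_0+\tau h)(Z_1)$ equals $\nu-\tau u'(t)dt+o(\tau)$ in total variation. Hence, for every bounded Borel $\varphi$,
$$\frac{d}{d\tau}\kappa(\theta_0+\tau h,\mathcal B_0)\Big|_{\tau=0}=-q\int_J\Phi u',\qquad \Phi(t)=E\varphi\Big\{t+\sum_{j=2}^q\theta_0(Z_j)\Big\}.$$
The information in this submodel is at most $C\|u\|_2^2$.

If the Cramér–Rao bounds of these submodels are bounded, then $|\int\Phi u'|\le C\|u\|_2$. By approximation, this holds for all $u\in C_c^\infty(J)$, so $\Phi$ belongs to the Sobolev space $H^1(J)$. If they are unbounded, the local asymptotic minimax theorem [19, Theorem 8.11], with loss $1(|x|>M)$, gives (2.5). It therefore suffices to find a $\varphi$ for which $\Phi\notin H^1(J)$.

By minimality of $\ell$, there is a $z^*$ with $|\theta_0(z)-\theta_0(z^*)|\le C|z-z^*|^\ell$. Writing $t^*=\theta_0(z^*)$, we have, for small $\rho$,
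$$\nu[t^*-\rho,t^*+\rho]\ge c_0\rho^{1/\ell}. \tag{A.13}$$

Suppose that (2.3) fails. If $\alpha=0$, we may increase it slightly. We can thus assume that $0<\alpha<1$ and $\alpha+(q-1)/\ell\le1$. If $q\ge2$, this forces $\ell\ge2$.

Let $\phi$ be the characteristic function of $\nu$. Esseen's concentration inequality bounds the left side of (A.13) by $C\rho\int_{|\xi|\le1/\rho}|\phi(\xi)|\,d\xi$. For $\ell\ge2$, it follows that $|\phi(\xi)|$ is not $o(|\xi|^{-1/\ell})$. We can therefore choose $\xi_1\ge1$ and $\xi_{r+1}\ge2\xi_r$ with
$$|\phi(\xi_r)|^{q-1}\ge c_0\,\xi_r^{-(q-1)/\ell}.$$
When $q=1$, any such lacunary sequence will do.

The series $\varphi(y)=\sum_r\xi_r^{-\alpha}\cos(\xi_ry)$ belongs to $\Lambda^\alpha$. Take $\chi\in C_c^\infty(J)$ with integral one. The separation of the frequencies gives
$$\int\chi(t)\Phi(t)e^{-\mathrm i\xi_rt}dt=\tfrac12\xi_r^{-\alpha}\phi(\xi_r)^{q-1}+O(\xi_r^{-2}).$$
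For large $r$, the modulus of the right side is at least a constant times $1/\xi_r$. If $\Phi$ were in $H^1(J)$, the Riemann–Lebesgue lemma would make the left side $o(1/\xi_r)$. Thus $\Phi\notin H^1(J)$.

Finally, let $2(q-1)\le\ell$ and $\varphi=1_{(-\infty,c]}$, with $c\in(q-1)t^*+J$. By independence and (A.13), the oscillation of $\Phi$ within distance $\rho$ of the point $c-(q-1)t^*\in J$ is at least $c_0\rho^{(q-1)/\ell}\ge c_0\rho^{1/2}$. Every function in $H^1(J)$ has oscillation $o(\rho^{1/2})$ there. Again $\Phi\notin H^1(J)$. ∎
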